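\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{\operatorname{core}}

\begin{document}

\title{Quantitative nonexistence of long perfect permutation codes correcting at least four errors under the Kendall $\tau$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation codes under the Kendall $\tau$-metric correct errors in rank modulation for flash memories. Wang, Wang, Yin and Fu excluded perfect $t$-error-correcting codes in $S_n$ for $2\le t\le5$ under arithmetic conditions on $n$. We show that, for $t\ge4$ and all sufficiently large $n$, nontrivial codes cannot even come close to being perfect. Put $N=\binom n2$. For $4\le t\le N/3$ we lower the sphere-packing bound by the factor $1-\delta\min\{1,t/n\}^2$, where $\delta>0$ is absolute. For $n\le t\le N/3$ we show that the ratio of an optimal code to this bound is $e^{-\Theta(n)}$. For $5\le t\le N/3$ we also bound the error of every approximate tiling by balls, and so raise the sphere-covering bound by the factor $1+\delta\min\{1,t/n\}^3$.
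\end{abstract}

\section{Introduction}
Rank modulation \cite{JMSB} stores data in a block of flash memory cells as the permutation that orders their charge levels. A small drift of the charges exchanges neighbours in this order. Errors are therefore measured in the Kendall $\tau$-metric \cite{JSB}, and a $t$-error-correcting code is a subset of $S_n$ whose balls of radius $t$ are disjoint.

Let $A_K(n,2t+1)$ be the largest size of such a code, let $B(t)$ be the size of a ball, and put $N=\binom n2$. The sphere-packing bound \cite{JSB} is $A_K(n,2t+1)\le n!/B(t)$, with equality exactly when a perfect code exists. Barg and Mazumdar \cite{BM} showed that it is tight up to a constant factor for fixed $t$. They also gave a Singleton bound and, for distances above $N/2$, a Plotkin bound. Perfect single-error-correcting codes were studied by Edelman and White \cite{EW}. They do not exist when $n>4$ is prime or $4\le n\le10$ \cite{BE}, or when $n=14,15$ \cite{Abd}. Optimization and spectral methods improve the upper bounds for certain small distances \cite{Abd,Abiad}. Buzaglo and Etzion \cite{BE} asked for further nonexistence results. Wang, Wang, Yin and Fu \cite{WWYF} gave such results for $t=2,3,4,5$ by finding values of $n$ for which $B(t)\nmid n!$. That argument depends on the prime factors of $B(t)$, and it lowers the sphere-packing bound only by rounding it down.

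In this paper, we measure how far every code is from being perfect. Let $n$ be sufficiently large. We prove that a $t$-error-correcting code leaves at least a fraction $\delta\min\{1,t/n\}^2$ of $S_n$ uncovered when $4\le t\le N/3$, and at least a fraction $\delta/n^2$ whenever $t\ge4$ and $2t+1<N$. For $t=4$ and $t=5$, this subtracts $\Omega(n!/n^{t+2})$ codewords from the sphere-packing bound, with no arithmetic condition on $n$. We also prove that the covered fraction tends to zero when $t/\sqrt n\to\infty$ and $t\le N/3$, and that its maximum is $e^{-\Theta(n)}$ when $n\le t\le N/3$. Finally, we drop the requirement that the balls be disjoint. For $5\le t\le N/3$ and any set of centres, the number of balls containing a permutation differs from one by at least $\delta\min\{1,t/n\}^3$ on average. All constants are absolute and effective, but the required length is very large. We do not treat $t\le3$ or small $n$, so those cases of \cite{WWYF} are not superseded.

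The obstruction for small $t$ comes from the permutation $\gamma=[3,1,4,2]$, which has two descents while its inverse has one. Near the boundary of a ball, multiplication by $\gamma$ leads out of the ball more often than multiplication by $\gamma^{-1}$. In an approximate tiling the two frequencies must almost agree, because every passage from one ball to another can be reversed. This double count is a finite form of the mass-transport principle \cite[Chapter 8]{LP}. For large $t$ we adapt the classical arguments of Johnson \cite{Joh} and of Elias and Bassalygo \cite{Bas}; Lepist\"o \cite{Lep} used arguments of this kind against perfect Lee codes. Density gaps for packings and coverings by Lee balls were recently obtained by Chen, Huang and Luo \cite{CHL}. We do not use their results.

Section \ref{sec2} fixes the notation. Section \ref{sec3} estimates the sizes of balls and spheres and constructs the weights used in the double count. Section \ref{sec4} proves the bounds, which are collected in Theorem \ref{main}. Section \ref{sec5} is the conclusion.

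\section{Preliminaries}\label{sec2}
We multiply permutations by $(uv)(i)=u(v(i))$. Let $s_i=(i\ i+1)$, so that $us_i$ is obtained from $u$ by exchanging the entries in positions $i$ and $i+1$. The letter $s$ always denotes one of the generators $s_1,\dots,s_{n-1}$. The \emph{length} $\ell(u)$ is the number of inversions of $u$, that is, of pairs $i<j$ with $u(i)>u(j)$. The Kendall $\tau$-distance is $d_K(u,v)=\ell(u^{-1}v)$. We write $D(u)=\{s:\ell(us)<\ell(u)\}$ for the set of \emph{descents}, and note that $|D(u)|\le\ell(u)$. We use the elementary theory of reduced words \cite[Chapters 1 and 2]{BB}.

Let $\Sigma_r=\{u:\ell(u)=r\}$ and $\mathcal B_r=\{u:\ell(u)\le r\}$, and let $S(r)$ and $B(r)$ be their sizes. The \emph{inversion vector} of $u$ has entries $a_i=|\{j>i:u(j)<u(i)\}|$ for $1\le i\le n-1$. It identifies $S_n$ with the integer vectors satisfying $0\le a_i\le n-i$, and $\ell(u)=\sum a_i$.

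\begin{definition}
For $C\subseteq S_n$, let $m(v)$ be the number of $c\in C$ with $d_K(c,v)\le t$. The \emph{defect} of $C$ is
\[
E_t(C)=\sum_{v\in S_n}|m(v)-1|.
\]
We call $C$ a \emph{packing} if $m\le1$ everywhere, and a \emph{covering} if $m\ge1$ everywhere.
\end{definition}

A packing is the same as a code of minimum distance at least $2t+1$, and $C$ is perfect exactly when $E_t(C)=0$. Since $\sum_vm(v)=|C|B(t)$, we have
\begin{equation}\label{def}
E_t(C)\ge\big|n!-|C|B(t)\big|,
\end{equation}
with equality for packings and for coverings. Define the \emph{packing density}
\[
\Delta(n,t)=A_K(n,2t+1)B(t)/n!.
\]
The Gilbert--Varshamov and sphere-packing bounds take the following form.

\begin{proposition}[{\cite{JSB,BM}}]\label{GV}
We have $B(t)/B(2t)\le\Delta(n,t)\le1$.
\end{proposition}

We write $\one(P)$ for the indicator of a statement $P$. All implied constants are absolute.

\section{The size of a ball or a sphere and the shape of its elements}\label{sec3}
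In this section, we first estimate the growth of balls. We then show that a typical short permutation is almost a product of commuting generators, and use this to put weights on two spheres.

\subsection{The growth of balls and spheres}
\begin{lemma}\label{growth}
\begin{itemize}
\item[(a)] For $r\ge0$, we have $B(r+1)\le\big(1+\frac n{r+1}\big)B(r)$.
\item[(b)] For $0\le r\le2N/5$, we have $B(r+1)\ge\big(1+\frac n{10(r+1)}\big)B(r)$.
\item[(c)] For $1\le r\le n/2$, we have $S(r-1)\le(2r/n)S(r)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Count the ways to lower one coordinate $a_i$ of a vector in $\Sigma_{k+1}$, with weight $a_i$. This gives $(k+1)S(k+1)\le(k+n-1)S(k)$. Summing over $k\le r$ gives $(r+1)S(r+1)\le(n-1)B(r)$.

(b) We use the standard $\mathfrak{sl}_2$ weights on a product of chains (see \cite{Pro}). Put
\[
P(a)=\sum_ia_i(n-i-a_i+1),\qquad P'(a)=\sum_i(a_i+1)(n-i-a_i).
\]
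Then $\sum_{\Sigma_{k+1}}P=\sum_{\Sigma_k}P'$, and $P'-P=N-2k$ on $\Sigma_k$. Hence
\[
(n-1)(r+1)S(r+1)\ge\sum_{\Sigma_{r+1}}P=\sum_{k\le r}(N-2k)S(k)\ge\frac N5B(r).
\]

(c) An element of $\Sigma_{r-1}$ has at least $n-r$ neighbours in $\Sigma_r$, and an element of $\Sigma_r$ has at most $r$ neighbours in $\Sigma_{r-1}$.
\end{proof}

The next lemma says that a typical element of a ball has many inversions between nearby positions.

\begin{lemma}\label{short}
Let $n\ge6$ and $1\le t\le N/3$. Put $L=\lceil t/n\rceil$ and $\lambda=e^{-6}\min\{1,t/n\}$. Let $R\ge t$ and let $u$ be uniform in $\mathcal B_R$. If $i<j\le i+L$, then $u(i)>u(j)$ with probability at least $\lambda/2$. If also $i<k<j$, then $u(i)>u(k)>u(j)$ with probability at least $\lambda/6$.
\end{lemma}
\begin{proof}
Every permutation supported on $\{i,j\}$ or $\{i,k,j\}$ has length at most $2L-1$. Sorting the entries in these positions into decreasing order thus maps $\mathcal B_{R-2L+1}$ into $\mathcal B_R$. The map is at most $2$-to-$1$ or $6$-to-$1$, respectively. It remains to show that $B(R-2L+1)/B(R)\ge\lambda$. For $t\le n$, Lemma \ref{growth}(a) bounds this ratio below by $R/(n+R)\ge t/(2n)$. For $t>n$, we have $2L-1\le3t/n\le t/2$, and the same lemma gives the lower bound $(1+2n/t)^{-3t/n}\ge e^{-6}$.
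\end{proof}

\subsection{The clusters of a short permutation}
The \emph{support} of $u$ is the set of indices $i$ such that $s_i$ occurs in a reduced word for $u$. Splitting the support into maximal runs of consecutive integers writes $u$ uniquely as a product of commuting factors, which we call its \emph{clusters}. Their lengths add up to $\ell(u)$, and their descent sets partition $D(u)$. A cluster of length one is a \emph{single}. The product of the other clusters is the \emph{core} of $u$. A cluster is \emph{remote} if all its indices are at least $6$.

\begin{lemma}\label{rare}
There is an absolute constant $M_0$ such that the following hold for $1\le r\le n/4$.
\begin{itemize}
\item[(a)] For $k=1,2$, the proportion of $u\in\Sigma_r$ with $a_1+\dots+a_5\ge k$ is at most $(10r/n)^k$.
\item[(b)] For an integer $k\ge r/20$, the proportion of $u\in\Sigma_r$ with at most $r-k$ remote clusters is at most $(M_0r/n)^k$. This bound therefore also holds for the proportion whose core has length at least $2k-1$.
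\end{itemize}
\end{lemma}
\begin{proof}
(a) Lowering the first five coordinates $k$ times shows that there are at most $5^kS(r-k)$ such elements. Apply Lemma \ref{growth}(c).

(b) Consider the elements with exactly $j$ remote clusters. There are at most $\binom nj$ choices for the least indices of these clusters, and at most $2^r$ choices for their lengths. By counting inversion vectors, a cluster of length $l$ with a given least index can be chosen in at most $\binom{2l-1}l\le4^l$ ways. If the clusters that are not remote have total length $l$, their support lies in $[1,l+4]$, so they can be chosen in at most $\binom{2l+3}l\le8\cdot4^l$ ways. There are thus at most $8^{r+1}\binom nj$ such elements.

Vectors with entries $0$ and $1$ show that $S(r)\ge\binom{n-1}r\ge\frac12\binom nr$. Also $\sum_{j\le r-k}\binom nj\le2(2r/n)^k\binom nr$. The proportion is therefore at most $32\cdot8^r(2r/n)^k$, and $r\le20k$. Finally, an element whose core has length $d$ has at most $r-\lceil d/2\rceil$ clusters.
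\end{proof}

\subsection{Weights on two spheres}
For $r\ge3$, put $d_r=\min\{r-1,\max\{4,\lfloor r/2\rfloor\}\}$, and note that $r-d_r\ge r/5$. Call $x\in\Sigma_r$ \emph{regular} if its core has length at most $d_r$.

\begin{lemma}\label{weights}
For $r\ge3$, there is a function $w:\Sigma_{r-1}\to[0,5/r]$, depending only on the core, such that
\begin{equation}\label{unit}
\sum_{s\in D(x)}w(xs)=1\qquad\text{for every regular }x\in\Sigma_r.
\end{equation}
\end{lemma}
\begin{proof}
For permutations $z$ without singles and with $\ell(z)\le d_r$, define $\omega(z)$ by induction on the length:
\begin{equation}\label{rec}
(r-\ell(z))\,\omega(z)+\sum_{s\in D(z)}\omega(\core(zs))=1.
\end{equation}
Put $\omega(z)=0$ for longer $z$, and let $w(y)=\omega(\core(y))$. A regular $x$ with core $z$ has $r-\ell(z)$ singles, and deleting one does not change the core. So (\ref{unit}) is the same as (\ref{rec}).

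We prove by induction that $0\le\omega(z)\le1/(r-\ell(z))$. The sum in (\ref{rec}) lies between $0$ and $|D(z)|/(r-\ell(z)+1)$, so it suffices to show that $|D(z)|\le r-\ell(z)+1$. This is clear if $\ell(z)\le r/2$. Otherwise $\ell(z)\le\min\{4,r-1\}$, and it suffices to show that $|D(z)|\le2$.

If $z$ had three descents, a reduced word for $z$ would end with the longest element of the subgroup that they generate. Since $\ell(z)\le4$, there are two possibilities. Either $z=s_as_{a+1}s_as_b$ with $s_b$ commuting with the other letters, or $z$ consists of at most one letter followed by three commuting generators. In both cases $z$ has a single, a contradiction.
\end{proof}

\begin{example}\label{ex}
For $r=4$, a product of three commuting generators has weight $1/4$, and a single times a cluster of length two has weight $3/8$. Call a product of exactly two clusters, both of length two, a \emph{twin}. For a twin $x$, the sum in (\ref{unit}) equals $3/4$.
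\end{example}

For the rest of this section, let $4\le t\le\eta n$, where $\eta>0$ is a sufficiently small absolute constant, and put $\theta=t/n$. Define $w$ on $\Sigma_{t-1}\cup\Sigma_{t-2}$ by Lemma \ref{weights} with $r=t$ and $r=t-1$, and put $w=0$ elsewhere. Thus $0\le w\le7/t$. Let $W=\sum_yw(y)$. Call $x\in\Sigma_{t-1}\cup\Sigma_t$ \emph{exceptional} if it is not regular, except that twins are not called exceptional when $t=4$. Finally, let
\[
\gamma=s_2s_1s_3=[3,1,4,2,5,\dots,n],\qquad\gamma^{-1}=s_1s_3s_2.
\]

\begin{lemma}\label{asym}
\begin{itemize}
\item[(a)] There are $O(\theta^3B(t))$ exceptional elements, and $W=\Theta(B(t)/n)$.
\item[(b)] The elements with no remote single have total weight $O(\theta^2W)$.
\item[(c)] We have
\[
\sum_yw(y)\Big(\one\big(\ell(y\gamma)>t\big)-\one\big(\ell(y\gamma^{-1})>t\big)\Big)\ge\Big(\frac{0.9(t-1)}n-O(\theta^2)\Big)W.
\]
\end{itemize}
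\end{lemma}
\begin{proof}
By Lemma \ref{growth}(c), $B(t)=O(S(t))$, $S(t-1)=O(\theta S(t))$ and $S(t-2)=O(\theta S(t-1))$.

(a) Apply Lemma \ref{rare}(b) with $k=\lceil(d_r+1)/2\rceil\ge r/4$. The proportion of $\Sigma_r$ that is not regular is $O(\theta^2)$ for $r=t-1$ and $r=t$, and it is $O(\theta^3)$ for $r=t\ge5$. For $t=4$, an exceptional element of $\Sigma_4$ has only one cluster, and there are $O(n)=O(\theta^3B(4))$ of those. This proves the first claim.

Summing (\ref{unit}) over the regular $x\in\Sigma_t$ gives $nW\ge S(t)/2$. Conversely, $W=O(S(t-1)/t)=O(S(t)/n)$. In particular, any set of $O(\theta^kS(t-1))$ elements has total weight $O(\theta^kW)$.

(b) An element of $\Sigma_r$ with no remote single has at most $\lfloor r/2\rfloor$ remote clusters. By Lemma \ref{rare}(b), such elements form a proportion $O(\theta^2)$ of $\Sigma_{t-1}$ and a proportion $O(\theta)$ of $\Sigma_{t-2}$.

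(c) Let $w(y)\ne0$. By parity, $\ell(y\gamma^{\pm1})>t$ if and only if $\ell(y\gamma^{\pm1})=\ell(y)+3$. So $y$ contributes zero if its first four entries increase. By Lemma \ref{rare}(a), apart from a set of weight $O(\theta^2W)$, the remaining elements have the form $y=s_iy'$, where $i\in\{1,2,3\}$ and $y'\in\Sigma_{t-2}$ fixes $1,\dots,5$.

The products $s_1\gamma$, $s_3\gamma$, $s_2\gamma^{-1}$ have length four, and the products $s_2\gamma$, $s_1\gamma^{-1}$, $s_3\gamma^{-1}$ have length two. So $s_1y'$, $s_2y'$, $s_3y'$ contribute with signs $+,-,+$. They have the same core, and hence the same weight. The sum in (c) is therefore $W'+O(\theta^2W)$, where $W'=\sum_{y'}w(s_1y')$.

By Lemma \ref{rare}(a), and Lemma \ref{rare}(b) with $k=\lceil(t-1)/20\rceil$, all but $O(\theta W)$ of the weight lies on elements $y\in\Sigma_{t-1}$ that fix $1,\dots,5$ and have at least $0.9(t-1)$ singles. Deleting one single from such a $y$ gives an element $y'$ with $w(s_1y')=w(y)$. Each $y'$ arises at most $n$ times. Hence $nW'\ge0.9(t-1)(1-O(\theta))W$.
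\end{proof}

\section{The nonexistence of approximately perfect codes under the Kendall $\tau$-metric for large $n$ and $t\ge4$}\label{sec4}
In this section, we bound the defect first for $t\le\eta n$ and then for larger $t$. The main theorem follows by combining the two ranges.

\subsection{Small radii}
Let $4\le t\le\eta n$, and keep the notation $\theta,w,W,\gamma$. Let $C\subseteq S_n$, and assume that $C$ is a packing if $t=4$. Put $E=E_t(C)$. Let $\kappa=1$ if $C$ is a packing and $\kappa=1/\theta$ otherwise, and put
\[
E^*=\kappa E+\theta^3|C|B(t).
\]

Call $v\in S_n$ \emph{good} if $m(v)=1$, and \emph{bad} otherwise. There are at most $E$ bad permutations, and at most $2E$ pairs $(c,y)\in C\times\mathcal B_t$ with $cy$ bad. For good $v$, let $c(v)$ be its codeword and put $y(v)=c(v)^{-1}v$. Define $\Phi(v)=w(y(v))$ for good $v$, and $\Phi(v)=0$ for bad $v$. For good $v$ and $g\in S_n$, put
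\[
\Lambda(v,g)=\sum_s\Phi(vgs)\,\one\big(c(vgs)\ne c(v)\big).
\]
Here and below, a term in which $\Phi$ vanishes is zero. Let $T(v,g)=1$ if $t=4$, $vg$ is good, $c(vg)\ne c(v)$, and $y(vg)$ is a twin. Otherwise let $T(v,g)=0$. Let $H=\langle s_1,s_2,s_3,s_4\rangle$, a group of order $120$.

The following lemma shows that $\Lambda(v,g)$ detects whether $vg$ has left the ball containing $v$.

\begin{lemma}\label{local}
There is a function $\xi:S_n\to[0,\infty)$ with $\sum_v\xi(v)=O(E^*)$ such that
\begin{equation}\label{loc}
\Big|\Lambda(v,g)-\one\big(\ell(y(v)g)>t\big)+\tfrac14T(v,g)\Big|\le\xi(v)
\end{equation}
whenever $v$ is good, $g\in H$, $\ell(g)\ge2$, and $\ell(y(v))+\ell(g)\le t+2$.
\end{lemma}
\begin{proof}
Put $c=c(v)$ and $u=vg$. If $\Phi(us)\ne0$, then $d_K(c(us),u)\le t$. We distinguish three cases.

Suppose that $C$ is a packing and $u$ is bad. Then $\Lambda(v,g)=0$, so the left side of (\ref{loc}) is $O(\kappa)$.

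Suppose that $C$ is not a packing and $vH$ contains a bad element. Since $\Lambda(v,g)\le7n/t$, the left side is again $O(\kappa)$.

In the remaining case $u$ is good, and every neighbour $us$ with $\Phi(us)\ne0$ has the codeword $c'=c(u)$. If $\ell(y(v)g)\le t$, then $c'=c$ and the left side is zero. So assume that $c'\ne c$. We claim that $d_K(c',u)\ge t-1$. For a packing, this follows from $d_K(c,u)\le t+2$. Otherwise, follow a reduced word for $g$ from $v$ to $u$, and let $u'\in vH$ be the permutation two steps before $u$. It is good and $d_K(c,u')\le t$. Hence $d_K(c',u')>t$, which proves the claim.

Thus $x=y(u)$ has length $t-1$ or $t$, and
\[
\Lambda(v,g)=\sum_{s\in D(x),\ us\text{ good}}w(xs).
\]
The sum over all of $D(x)$ equals $1$ if $x$ is regular, equals $3/4$ if $t=4$ and $x$ is a twin, and is always at most $7$. For a packing, no term is omitted. Otherwise each omitted term is at most $7/t$.

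Let $b(u)$ be zero for a packing, and the number of bad neighbours of $u$ otherwise. We may take $\xi(v)$ to be a sufficiently large constant times
\[
\sum_{u\in vH}\Big(\kappa\,\one(u\text{ is bad})+\one(u\text{ is good and }y(u)\text{ is exceptional})+\frac{b(u)}t\Big).
\]
Since $\sum_ub(u)/t\le\kappa E$, Lemma \ref{asym}(a) gives $\sum_v\xi(v)=O(E^*)$.
\end{proof}

We count the passages from one ball to another by
\[
\rho(g)=\sum_v\Phi(v)\Phi(vg)\,\one\big(c(v)\ne c(vg)\big).
\]
Clearly $\rho(g)=\rho(g^{-1})\ge0$.

\begin{lemma}\label{upper}
If $h\in H$ has length $2$ or $4$, then
\[
\rho(h)\le\one(\ell(h)=4)\frac{|C|W}{n-3t}+O\big(E^*/t+\theta^2|C|W\big).
\]
\end{lemma}
\begin{proof}
Let $j(y)$ be the number of remote singles of $y$. By Lemma \ref{asym}(b), the terms of $\rho(h)$ with $j(y(v))=0$ contribute $O(\theta^2|C|W)$. Divide each other term equally among the $j(y(v))$ factorizations $y(v)=y's$ in which $s$ is a remote single of $y(v)$. Here $\ell(y')\in\{t-3,t-2\}$.

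Call $s_a$ \emph{free} for $y'$ if $a\ge6$ and $a$ is at distance at least two from the support of $y'$. There are at least $n-6-3(t-2)=n-3t$ free generators. The number $\beta(y')=w(y's)/j(y's)$ is the same for all free $s$, and summing it over all such pairs $(y',s)$ gives at most $W$. Hence
\[
\sum_{y'}\beta(y')\le\frac W{n-3t}.
\]

Put $v'=c(v)y'$. Then $v=v's$ and $vh=v'hs$, because $s$ commutes with $H$. If $C$ is a packing, then $v'$ is good. Otherwise there are at most $nE$ pairs $(v',s)$ with $v'$ bad, and they contribute $O(nE/t^2)=O(E^*/t)$.

If $v'$ is good, then $c(v')=c(v)$ and $y(v')=y'$. By Lemma \ref{local}, the terms belonging to this $v'$ add up to at most
\[
\beta(y')\Lambda(v',h)\le\beta(y')\big(\one(\ell(h)=4)+\xi(v')\big),
\]
since $\ell(y'h)\le t$ when $\ell(h)=2$. Now sum over $v'$ and use $\beta\le7/t$.
\end{proof}

Put $T(g)=\sum_v\Phi(v)T(v,g)$. This vanishes for $t\ge5$. For $t=4$ it is almost symmetric.

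\begin{lemma}\label{twins}
If $t=4$, then $T(\gamma)-T(\gamma^{-1})=O(n|C|)$.
\end{lemma}
\begin{proof}
Let $g=\gamma^{\pm1}$. Since $C$ is a packing, $T(g)$ is the sum of $w(y)$ over the triples $(c,y,x)$ such that $c\in C$, $\ell(y)\in\{2,3\}$, $x$ is a twin, and $c'=cygx^{-1}$ is a codeword different from $c$.

Call a triple \emph{separated} if $y$ has a single and the supports of $y$, $g$, $x$ are pairwise at distance at least two. Then $y,g,x$ commute, and $(c,y,x)\mapsto(c',y^{-1},x^{-1})$ is a bijection onto the separated triples for $g^{-1}$. The core of $y$ has length $0$ or $2$, so $w(y^{-1})=w(y)$ by (\ref{rec}). The separated triples therefore cancel.

It remains to show that each $c$ lies in $O(n)$ other triples. Concatenate reduced words for $y$, $g$, $x^{-1}$, and split the set of indices that occur into runs of consecutive integers. We select the run containing the support of $g$, and at most one more run, as follows.
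\begin{itemize}
\item If $y$ has no single, it has only one cluster. Select its run.
\item Otherwise, if a cluster of $x$ lies in the run of $g$, select the run of the other cluster of $x$.
\item Otherwise, a letter of $y$ lies in the run of $g$ or in the run of a cluster of $x$. Select the latter run if necessary, and in any case the run of one cluster of $x$.
\end{itemize}
In each case at most four letters lie outside the selected runs. Letters in different runs commute, so $ygx^{-1}=z_0z_1$, where $z_0$ is the product of the letters in the selected runs and $\ell(z_1)\le4$. There are $O(n)$ possibilities for $z_0$, and $c'$ is the unique codeword within distance four of $cz_0$. So there are $O(n)$ possibilities for $c'$.

Finally, the concatenated word has at most ten letters and $d_K(c,c')\ge9$, so the word is reduced by parity. Thus $c$ and $c'$ leave only $O(1)$ choices for $(y,x)$.
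\end{proof}

\begin{theorem}\label{small}
There are absolute constants $\eta,\delta>0$ with the following properties. If $4\le t\le\eta n$, then every packing $C$ has $E_t(C)\ge\delta(t/n)^2n!$. If $5\le t\le\eta n$, then every $C\subseteq S_n$ has $E_t(C)\ge\delta(t/n)^3n!$.
\end{theorem}
\begin{proof}
For $i\ge5$, the generator $s_i$ commutes with $\gamma$, so $\rho(\gamma s_i)=\rho(\gamma^{-1}s_i)$. The elements $\gamma s_1,\gamma s_3$ have length two, and $\gamma s_2,\gamma s_4$ have length four. By Lemma \ref{upper},
\begin{equation}\label{one}
\sum_s\rho(\gamma s)-\sum_s\rho(\gamma^{-1}s)\le\sum_{i=1}^4\rho(\gamma s_i)\le\frac{2|C|W}{n-3t}+O\big(E^*/t+\theta^2|C|W\big).
\end{equation}
On the other hand, for $g=\gamma^{\pm1}$, Lemma \ref{local} gives
\[
\sum_s\rho(gs)=\sum_v\Phi(v)\Lambda(v,g)=|C|\sum_yw(y)\one\big(\ell(yg)>t\big)-\tfrac14T(g)+O(E^*/t).
\]
Here we have restored the at most $2E$ pairs $(c,y)$ with $cy$ bad. For $t=4$ we have $n=O(\theta^2W)$. So Lemmas \ref{asym}(c) and \ref{twins} yield
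\begin{equation}\label{two}
\sum_s\rho(\gamma s)-\sum_s\rho(\gamma^{-1}s)\ge\frac{0.9(t-1)}n|C|W-O\big(E^*/t+\theta^2|C|W\big).
\end{equation}
By Lemma \ref{asym}(a), $E^*/t=\kappa E/t+O(\theta^2|C|W)$. Also $2/(n-3t)=2/n+O(\theta^2)$, and $0.9(t-1)-2\ge t/6$ for $t\ge4$. Comparing (\ref{one}) and (\ref{two}), we obtain
\[
\big(\theta/6-O(\theta^2)\big)|C|W\le O(\kappa E/t).
\]
If $\eta$ is small enough, this gives $\kappa E=\Omega(\theta^2|C|B(t))$. By (\ref{def}), either $E\ge n!/2$ or $|C|B(t)\ge n!/2$. Both claims follow.
\end{proof}

\subsection{Large radii}
We now fix $\eta$ as in Theorem \ref{small}. Let $L$ and $\lambda$ be as in Lemma \ref{short}. By Lemma \ref{growth}(b),
\begin{equation}\label{grow}
B(R)\ge\Big(1+\frac n{12t}\Big)^{R-t}B(t)\qquad\text{if }1\le t\le N/3\text{ and }t\le R\le6t/5.
\end{equation}

\begin{theorem}\label{elias}
There are absolute constants $\delta_1,M_1>0$ such that, for $n\ge6$, $1\le t\le N/3$, and $Q=\min\{t,t^2/n\}$,
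\[
\Delta(n,t)\le M_1\Big(1+\frac n{12t}\Big)^{2-\delta_1Q}.
\]
\end{theorem}
\begin{proof}
For $R\ge t$, let $p_{ij}$ be the probability that $(i,j)$ is an inversion of a uniform element of $\mathcal B_R$. There are at least $nL/2$ pairs with $0<j-i\le L$. By Lemma \ref{short}, $\sum p_{ij}^2\ge nL\lambda^2/8\ge2\delta_1Q$ for an absolute constant $\delta_1\in(0,1/5]$. Take $k=\lfloor\delta_1Q\rfloor$ and $R=t+k\le6t/5$.

Let $C$ be a nonempty packing. Let $Z(v)$ count the codewords $c$ with $c^{-1}v\in\mathcal B_R$, and let $Z_{ij}(v)$ count those for which $(i,j)$ is an inversion of $c^{-1}v$. The inversion sets of $c^{-1}v$ and $c'^{-1}v$ have a symmetric difference of size $d_K(c,c')$. For two distinct codewords counted by $Z(v)$, they therefore share at most $k$ pairs. Hence
\[
\sum_{i<j}Z_{ij}(v)^2\le RZ(v)+kZ(v)^2.
\]
Divide by $Z(v)$ and sum over the $v$ with $Z(v)>0$. We have $\sum_vZ(v)=|C|B(R)$ and $\sum_vZ_{ij}(v)=p_{ij}|C|B(R)$, so the Cauchy--Schwarz inequality gives
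\[
|C|B(R)\Big(\sum p_{ij}^2-k\Big)\le R\,n!.
\]
By (\ref{grow}), $\Delta(n,t)\le\frac{2t}{\delta_1Q}\big(1+\frac n{12t}\big)^{-k}$. Finally, $t/Q\le12\big(1+\frac n{12t}\big)$ and $k>\delta_1Q-1$.
\end{proof}

This proof uses the minimum distance. For an arbitrary set of centres, we instead produce many permutations that are covered twice.

\begin{theorem}\label{large}
There is an absolute constant $\delta>0$ such that, for all sufficiently large $n$ and $\eta n\le t\le N/3$, every $C\subseteq S_n$ has $E_t(C)\ge\delta\,n!$.
\end{theorem}
\begin{proof}
By (\ref{def}), we may assume that $|C|B(t)\ge n!/2$. Let $\mathcal T$ be the set of transpositions $(i\ i+L)$ with $1\le i\le n-L$. Put $f(u,\sigma)=\ell(u)-\ell(u\sigma)$ for $\sigma\in\mathcal T$, so that $|f|<2L$. If $\sigma=(i\ i+L)$ and $u(i)>u(i+L)$, then
\[
f(u,\sigma)=1+2\,|\{k:i<k<i+L,\ u(i)>u(k)>u(i+L)\}|.
\]
By Lemma \ref{short}, for every $R\ge t$ the average of $\max\{f,0\}$ over $\mathcal B_R\times\mathcal T$ is at least $\lambda L/3$.

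Put $\alpha=e^{-6}\eta/16\le\lambda/16$. Say that $\sigma$ \emph{shortens} $u$ if $f(u,\sigma)\ge\alpha L$. Call $u$ \emph{rich} if it is shortened by at least a fraction $\alpha$ of $\mathcal T$. At least a fraction $\alpha$ of $\mathcal B_R$ is rich, since otherwise the above average would be at most $5\alpha L$.

Choose the constants
\[
q=\lceil2/\alpha\rceil,\qquad k=\lceil48q/\alpha\rceil,\qquad p=\lceil(k+1)/\alpha\rceil,
\]
and let $R=t+kL$. For large $n$ we have $R\le6t/5$, so (\ref{grow}) gives $B(R)\ge(k/12)B(t)\ge(4q/\alpha)B(t)$. Let $Z(v)$ count the codewords $c$ for which $c^{-1}v$ is a rich element of $\mathcal B_R$. The average of $Z(v)$ is at least $2q$.

Among any $q$ rich elements, two are shortened simultaneously by at least a fraction $q^{-2}$ of $\mathcal T$. This follows from the first two terms of inclusion--exclusion, since $q\alpha\ge2$. For each $v$, we can therefore select at least $(Z(v)-q)/2$ disjoint pairs $\{c,c'\}$ of the codewords counted by $Z(v)$ such that $c^{-1}v$ and $c'^{-1}v$ have this property.

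Choose $\sigma_1,\dots,\sigma_p$ independently and uniformly from $\mathcal T$. We claim that, with probability $1-O(1/n)$,
\begin{equation}\label{add}
\ell(u\sigma_1\cdots\sigma_p)\le\ell(u)-\sum_{j=1}^pf(u,\sigma_j)+L\qquad\text{for all }u.
\end{equation}
If $L<4p^2$, then with this probability the intervals spanned by the $\sigma_j$ are disjoint, and the changes of length add exactly. If $L\ge4p^2$, then with this probability no two $\sigma_j$ move the same position. Additivity can then fail only for a pair of positions moved by two different $\sigma_j$. There are $4\binom p2$ such pairs, each causing an error of at most two, so the total error is at most $4p^2\le L$. This proves the claim.

For a selected pair $\{c,c'\}$, the probability that (\ref{add}) holds and that every $\sigma_j$ shortens both $c^{-1}v$ and $c'^{-1}v$ is at least $q^{-2p}/2$ for large $n$. In that event, both codewords are within distance $R-p\alpha L+L\le t$ of $v'=v\sigma_1\cdots\sigma_p$. Since the pairs are disjoint, $|m(v')-1|$ is at least the number of pairs for which this happens. If $v$ is uniform in $S_n$, then so is $v'$. Averaging gives $E_t(C)/n!\ge q^{1-2p}/4$.
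\end{proof}

\subsection{The main theorem}
Combining the two ranges, we obtain the following result.

\begin{theorem}\label{main}
There are absolute constants $\delta>0$, $M$ and $n_0$ such that the following hold for all $n\ge n_0$, where $N=\binom n2$.
\begin{itemize}
\item[(a)] If $4\le t\le N/3$, then
\[
A_K(n,2t+1)\le\Big(1-\delta\min\{1,t/n\}^2\Big)\frac{n!}{B(t)}.
\]
Moreover, $\Delta(n,t)\le1-\delta/n^2$ for every $t\ge4$ with $2t+1<N$.
\item[(b)] If $M\sqrt n\le t\le n$, then $\Delta(n,t)\le(1+n/t)^{-\delta t^2/n}$. If $n\le t\le N/3$, then
\[
e^{-n}\le\Delta(n,t)\le e^{-\delta n}.
\]
\item[(c)] If $5\le t\le N/3$, then every $C\subseteq S_n$ has $E_t(C)\ge\delta\min\{1,t/n\}^3n!$. In particular, every covering of radius $t$ satisfies
\[
|C|\ge\Big(1+\delta\min\{1,t/n\}^3\Big)\frac{n!}{B(t)}.
\]
For $t=4$, every $C\subseteq S_n$ has $E_4(C)\ge\delta n^{-6}n!$.
\end{itemize}
\end{theorem}
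\begin{proof}
(a) For $t\le N/3$, use Theorems \ref{small} and \ref{large} with (\ref{def}). Let $t>N/3$ and $2t+1<N$. The three distances among any three permutations add up to at most $2N$, so $A_K(n,2t+1)\le2$ (see \cite{BE}). The polynomial $\sum_rS(r)z^r=\prod_{i=1}^n(1+z+\dots+z^{i-1})$ is a product of symmetric unimodal polynomials with nonnegative coefficients. It is therefore symmetric and unimodal \cite{Sta}. Since $t<\lfloor N/2\rfloor<N-t$, we get
\[
n!-2B(t)\ge S(\lfloor N/2\rfloor)\ge n!/(N+1).
\]

(b) Let $Q=\min\{t,t^2/n\}$. By concavity of the logarithm,
\[
\log\Big(1+\frac n{12t}\Big)\ge\frac1{12}\log\Big(1+\frac nt\Big),\qquad Q\log\Big(1+\frac nt\Big)\ge\min\{t^2/n,n\}\log2.
\]
If $M$ and $n_0$ are large, Theorem \ref{elias} thus gives $\Delta(n,t)\le(1+n/t)^{-\delta_1Q/48}$ for $M\sqrt n\le t\le N/3$. This implies both upper bounds. By Proposition \ref{GV} and Lemma \ref{growth}(a), $\Delta(n,t)\ge(1+n/t)^{-t}\ge e^{-n}$.

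(c) For $t\ge5$, use Theorems \ref{small} and \ref{large} with (\ref{def}). For $t=4$, delete from $C$ every codeword whose ball meets another ball. At most $2E_4(C)$ codewords are deleted. The remaining set is a packing with defect at most $(1+2B(4))E_4(C)$. Apply Theorem \ref{small} and $B(4)=O(n^4)$.
\end{proof}

The condition $2t+1<N$ in part (a) excludes the trivial cases: when $2t+1=N$, a permutation and its reverse form a perfect code. When $t=\lfloor N/2\rfloor-1$, the same two codewords leave at most two spheres uncovered. The central spheres have size $O(n!\,n^{-3/2})$ \cite{LPr}. Hence the exponent $2$ in the uniform bound $\Delta(n,t)\le1-\delta/n^2$ cannot be replaced by any number below $3/2$.

\section{Conclusion}\label{sec5}
We studied how closely Kendall balls of one radius can tile $S_n$ when $n$ is large. For every $t\ge4$ with $2t+1<\binom n2$, a $t$-error-correcting code misses the sphere-packing bound by a fraction at least $\delta/n^2$. For $n\le t\le\frac13\binom n2$, the optimal packing density is $e^{-\Theta(n)}$. For $5\le t\le\frac13\binom n2$, the sphere-covering bound is missed by a fraction at least $\delta\min\{1,t/n\}^3$. Our proofs give no such gaps for $t\le3$ or for small $n$. We also leave undetermined the best exponent in the uniform packing bound, which lies between $3/2$ and $2$.

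\end{document}
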